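# The Strong Phase Transition of Arbitrary Structured Sparsity Models at High Undersampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured sparsity model is a family $\mathcal M$ of admissible supports of size $k$ in $\{1,\dots,N\}$. We determine how many Gaussian measurements ordinary $\ell_1$ minimization needs in order to recover all signals of the model at once, to leading order as $N/k\to\infty$. For every family $\mathcal M$ there is a sharp transition at $2\Gamma(\mathcal M)\,k\log(N/k)$. The constant $\Gamma(\mathcal M)$ lies between $1$ and $e+o(1)$. It is given by a variational formula that depends on how the supports overlap. For block-structured signals with $\zeta k$ clusters, its limit is the root $\gamma\ge1$ of $\gamma\log\gamma-\gamma+1=\zeta$. For tree-structured signals its limit is $1$. We also show that the number of subspaces does not determine the threshold, and that counting lost faces in expectation can give the wrong leading constant.

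## 1 Introduction

Sparse recovery from random measurements passes abruptly from failure to success as measurements are added. Donoho and Tanner [2] described this transition by counting the faces of a randomly projected cross-polytope. When $N/k$ is large, $\ell_1$ minimization recovers a fixed $k$-sparse signal in $\mathbb R^N$ from about $2k\log(N/k)$ Gaussian measurements. This is the weak threshold. It recovers all such signals from about $2ek\log(N/k)$ measurements, which is their strong threshold. The latter is defined through the expected number of lost faces, so it gives a sufficient condition for uniform recovery. Stojnic [3] obtained further sufficient conditions. Amelunxen, Lotz, McCoy and Tropp [4] located the transition for any single convex cone, but uniform recovery involves a union of cones.

In applications the support often has structure. Blumensath and Davies [5] and Baraniuk et al. [6] bounded the number of measurements in terms of the number of admissible subspaces. Rao, Recht and Nowak [7] and Donoho, Johnstone and Montanari [8] studied the recovery of a fixed structured signal. Bah and Ward [9] and Cartis and Thompson [10] gave sufficient conditions for weighted $\ell_1$ minimization and for tree projection algorithms. Zhang and Liu [1] asked whether structured signals have a phase transition under $\ell_1$ minimization, and where it lies. They proposed strong threshold curves for blocks and trees by inserting the subspace count into the Donoho–Tanner calculation. To our knowledge, the general question has remained open:

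**Given an arbitrary family of supports, at what number of measurements does $\ell_1$ minimization begin to recover all of its signals, and which property of the family determines this number?**

We answer this question at high undersampling, the regime in which the formulas of [1] are derived. Put $L=\log(N/k)$. Theorem 1 shows that for large $L$ the transition occurs at $2\Gamma(\mathcal M)kL$, with relative error $O(L^{-1/4})$ uniformly in $k$ and $\mathcal M$. The model need not have any symmetry or product structure. We then evaluate $\Gamma$ for blocks, trees and sparsity in levels. The results for blocks and trees correct the leading constants proposed in [1].

The proof uses several earlier ideas. The overlap profile refines the spread measures of Talagrand [11] and Frankston et al. [12]. Our second moment argument is modelled on the planted argument of Mossel et al. [13], and is amplified by concentration as in Frieze [14]. The layering of a support is an approximate form of the principal partition of a submodular function [15]. The reduction from all subsets to one chain has a precedent in the nonhierarchical random energy model of Bolthausen and Kistler [16].

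Section 2 develops the tools. Section 3 proves the general theorem and applies it. Section 4 compares it with face counting.

## 2 Theoretical Framework

Throughout, $A$ is an $n\times N$ matrix with independent standard Gaussian entries and columns $a_j$, and $A_T$ is its restriction to the columns in $T$. We write $[N]=\{1,\dots,N\}$ and

$$L=\log(N/k),\qquad R=k\sqrt L,\qquad p=\lceil\sqrt L\,\rceil .$$

We assume that $L$ exceeds a large absolute constant. All constants in $O(\cdot)$ are absolute. We often use

$$\binom Nj\le \frac{N^j}{j!}\le e^{jL+k}.\tag{1}$$

### 2.1 Random projections of the cross-polytope

A set $S\subset[N]$ of size $k$ and signs $\sigma\in\{\pm1\}^S$ specify a face of the cross-polytope $B_1^N$. The face is *lost* if some nonzero $h\in\ker A$ satisfies

$$\langle\sigma,h_S\rangle\ge\|h_{S^c}\|_1 .\tag{2}$$

Equivalently, a signal $x$ with this support and these signs is not the unique minimizer of $\|z\|_1$ subject to $Az=Ax$ [17, Chapter 4]. If no face on $S$ is lost, then every signal supported inside $S$ is recovered.

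For a set $T$ with signs $\sigma$ and $|T|\le k$, let

$$U(T)=\sigma_T^{\mathsf T}(A_T^{\mathsf T}A_T)^{-1}\sigma_T,\qquad U(\emptyset)=0.$$

This is the squared norm of the shortest vector $u$ with $A_T^{\mathsf T}u=\sigma_T$, the usual least-squares dual certificate. It increases with $T$. Also, $U(S)^{-1/2}$ is the distance from the origin to the affine space $\{A_Sx:\langle\sigma,x\rangle=1\}$.

The next two lemmas show that the critical value of this distance is about $\sqrt{2L}$. The first is a standard type of inradius estimate.

**Lemma 1.** Let $kL\le n\le6kL$ and $r_0^2=2L-8\log L$. With probability at least $1-e^{-kL^2}$, the polytope $AB_1^N$ contains the centred ball of radius $r_0$.

*Proof.* Otherwise some facet hyperplane is at distance less than $r_0$ from the origin. It is determined by $n$ signed columns, which can be chosen in at most $(2eN/n)^n\le e^{6kL^2}$ ways. Every other column must have a component of absolute value less than $r_0$ along its normal. For a standard Gaussian $g$ and large $L$, we have $\mathbb P(|g|>r_0)\ge2L^3k/N$. Since $N-n\ge N/2$, the total probability is at most $e^{6kL^2-kL^3}$. ∎

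For the converse we use two known formulas for the intrinsic volumes $V_j$ of a compact convex set $K$. Let $G$ be a standard Gaussian matrix with $m$ rows, let $g$ be a standard Gaussian vector, and let $B_2^m$ be the Euclidean unit ball. Tsirelson's formula [18] and the Gaussian form of the Wills functional [19] state that

$$\frac{\mathbb E\operatorname{vol}(GK)}{\operatorname{vol}(B_2^m)}=\frac{m!\,V_m(K)}{(2\pi)^{m/2}},\qquad \sum_j\frac{V_j(K)}{(2\pi)^{j/2}}=\mathbb E\exp\max_{x\in K}\Big(\langle g,x\rangle-\frac{|x|^2}2\Big).\tag{3}$$

**Lemma 2.** Let $k<n<N$ and $m=n-k+1$. For every face $(S,\sigma)$,

$$\mathbb P\big((S,\sigma)\text{ is lost}\mid A_S\big)\le e^{k+1}\sqrt n\,\big(2L\,U(S)\big)^{m/2}.$$

*Proof.* Condition on $A_S$, which is almost surely injective. Let $P$ project onto the $m$-dimensional orthogonal complement of $\{A_Sx:\langle\sigma,x\rangle=0\}$. It maps $\{A_Sx:\langle\sigma,x\rangle=1\}$ to a single point $z_0$, with $|z_0|=U(S)^{-1/2}$.

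If (2) holds, injectivity allows us to normalize $\langle\sigma,h_S\rangle=1$. Then $z_0$ belongs to $K'=PA_{S^c}B_1^{N-k}$. This convex set contains the origin and has a rotation invariant law. Hence every point of norm at most $|z_0|$ is at least as likely as $z_0$ to lie in $K'$. By (3),

$$\mathbb P(z_0\in K')\le U(S)^{m/2}\,m!\,(2\pi)^{-m/2}V_m(B_1^{N-k}).$$

Put $r=\sqrt{2L}$. For $\|x\|_1\le m/r$,

$$\langle g,x\rangle-\tfrac12|x|^2\le m+\tfrac12\sum_j(|g_j|-r)_+^2 .$$

Direct integration gives $\mathbb Ee^{(|g_1|-r)_+^2/2}\le1+e^{-r^2/2}=1+k/N$. The second formula in (3), applied to $(m/r)B_1^{N-k}$, therefore yields

$$(2\pi)^{-m/2}V_m(B_1^{N-k})\le(r/m)^me^{m+k}.$$

The claim follows from $m!\le e\sqrt m\,(m/e)^m$. ∎

### 2.2 Unions of subspaces and their overlap profiles

A *model* is a nonempty family $\mathcal M$ of $k$-element subsets of $[N]$. Its signals are the vectors supported inside a member of $\mathcal M$. For a probability measure $\mu$ on $\mathcal M$, put

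$$\pi(T)=\mu\{S:T\subset S\},\qquad \ell(T)=-\log\pi(T).$$

Note that $\sum_T\pi(T)=2^k$. The *overlap profile* $\varphi_\mu$ is the largest convex function on $[0,1]$ such that

$$\pi(T)\le\exp\big(-kL\,\varphi_\mu(|T|/k)\big)\qquad\text{whenever }|T|\le k.\tag{4}$$

It is nonnegative and vanishes at $0$, and $\varphi_\mu(1)\le\log|\mathcal M|/(kL)$. Ordinary spread corresponds to a linear lower bound on the profile.

On the subsets of a typical support, $\ell$ is almost bounded below by an additive function, with near equality along one chain.

**Lemma 3.** For every $\mu$ there is a family $\mathcal G\subset\operatorname{supp}\mu$ with $\mu(\mathcal G)\ge1/2$ and the following property. Each $S\in\mathcal G$ has a chain $\emptyset=T_0\subset T_1\subset\dots\subset T_p=S$, with repetitions allowed, such that the weights $w_S(j)=i\sqrt L$ for $j\in T_i\setminus T_{i-1}$ satisfy

$$\ell(T_i)\le w_S(T_i)+4k\quad(0\le i\le p),\qquad w_S(T)\le\ell(T)+7R\quad(T\subset S).\tag{5}$$

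Here $w_S(T)=\sum_{j\in T}w_S(j)$.

*Proof.* Let $\mathcal G$ consist of those $S\in\operatorname{supp}\mu$ for which all $T,T'\subset S$ satisfy

$$\ell(T\cup T')+\ell(T\cap T')\le\ell(T)+\ell(T')+3k,\tag{6}$$

$$\ell(S)\le\ell(T)+L|S\setminus T|+4k.\tag{7}$$

A pair violating (6) has $\pi(T\cup T')<e^{-3k}\pi(T)\pi(T')/\pi(T\cap T')$. The probability that $S$ contains such a pair is thus at most

$$e^{-3k}\sum_{V:\pi(V)>0}\frac1{\pi(V)}\Big(\sum_{T\supset V}\pi(T)\Big)^2=e^{-3k}\sum_V4^{k-|V|}\pi(V)=e^{-3k}5^k .$$

By (1), a violation of (7) implies $\mu(S)<e^{-3k}\pi(T)/\binom N{k-|T|}$. Summing over $S\supset T$ and then over $T$ bounds its probability by $e^{-3k}2^k$. Hence $\mu(\mathcal G)\ge1/2$.

Fix $S\in\mathcal G$. For $1\le i<p$, let $T_i$ minimize $\ell(T)-i\sqrt L\,|T|$ over $T_{i-1}\subset T\subset S$. Comparison with $T_{i-1}$ gives $\ell(T_i)-\ell(T_{i-1})\le w_S(T_i\setminus T_{i-1})$. For $i=p$ the same holds with error $4k$, by (7). This proves the first inequality in (5).

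Now let $T\subset S$ and $B_i=T\cap(T_i\setminus T_{i-1})$. By (6) and the minimality of $T_{i-1}$ (or $\ell\ge0$ when $i=1$),

$$\ell(T\cap T_i)-\ell(T\cap T_{i-1})\ge\ell(T_{i-1}\cup B_i)-\ell(T_{i-1})-3k\ge(i-1)\sqrt L\,|B_i|-3k .$$

Summing over $i$ gives $\ell(T)\ge w_S(T)-R-3kp\ge w_S(T)-7R$. ∎

Let $kL\,\psi_S(j/k)$ be the sum of the $j$ smallest weights in $S$, and interpolate linearly. The function $\psi_S$ is convex, and at most $p^k$ different functions can occur. We need two consequences of (5). First,

$$\varphi_\mu\le\psi_S+4/L\qquad(S\in\mathcal G).\tag{8}$$

This holds at the points $|T_i|/k$, and between them $\varphi_\mu$ is convex while $\psi_S$ is linear.

Second, suppose that $\{S\in\mathcal G:\psi_S=\psi\}$ has measure at least $p^{-k}/4$, and let $\mu'$ be $\mu$ conditioned on this family. Then $\mu'\{S\supset T\}\le4p^k\exp(7R-kL\psi(|T|/k))$, so

$$\psi\le\varphi_{\mu'}+O(L^{-1/2}).\tag{9}$$

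### 2.3 The variational problem

A *path* is an absolutely continuous function $y$ on $[0,1]$ with $y(0)=0$ and $y'\ge1$ almost everywhere. Its *action* is

$$I_y(t)=\int_0^t\frac{\big(\sqrt{y'(s)}-1\big)^2}{y(s)}\,ds .$$

For a bounded function $\varphi\ge0$ on $[0,1]$, and for a model $\mathcal M$, define

$$\Gamma(\varphi)=\sup\{c\ge1:\ \text{some path has }y(1)\ge c\text{ and }cI_y\le\varphi\text{ on }[0,1]\},\qquad\Gamma(\mathcal M)=\sup_\mu\Gamma(\varphi_\mu).\tag{10}$$

Informally, $y(t)$ is the value of $nU(T)/k$ when a fraction $t$ of a support has been revealed. Its typical value is $t$. The action is the large deviation cost of faster growth, and the profile measures the freedom of choice available to pay this cost.

For $0\le a\le b$ and $\Delta>0$, put

$$J(a,b;\Delta)=\sup_{\kappa\ge0}\Big[\log\frac{1+\kappa b}{1+\kappa a}-\kappa\Delta\Big].\tag{11}$$

This function is nonincreasing in $a$ and nondecreasing in $b$. It is unchanged when all three arguments are multiplied by the same positive number. For $\alpha=\Delta/b\le1$, we have $J(0,b;\Delta)=\alpha-1-\log\alpha$. Finally, for $\zeta\ge0$ let $\gamma(\zeta)\ge1$ be the root of

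$$\gamma\log\gamma-\gamma+1=\zeta .\tag{12}$$

**Lemma 4.**

(a) The action of a path over $[s,t]$ is at least $J(y(s),y(t);t-s)$.

(b) Let $0=t_0<\dots<t_q=1$ and $0=v_0\le\dots\le v_q$. There is a path with $y(t_i)\ge v_i$ such that, on each $[t_{i-1},t_i]$, the function $I_y$ is convex and increases by at most $J(v_{i-1},v_i;t_i-t_{i-1})$.

(c) Let $c\ge1$, $\eta>0$ and $cI_y\le\varphi+\eta$. Some path $\tilde y$ has $cI_{\tilde y}\le\varphi$ and $\tilde y(1)\ge(1-\sqrt{2\eta})\,y(1)$. Consequently $\Gamma(\varphi)\ge(1-\sqrt{2\eta})\,\Gamma(\varphi+\eta)$.

(d) We have $\Gamma(\varphi)\le\gamma(\varphi(1))$, with equality if $\varphi(t)\ge\varphi(1)t^2$ for all $t$.

*Proof.* (a) The Cauchy–Schwarz inequality gives

$$\frac{(\sqrt{y'}-1)^2}{y}\ge\frac{\kappa y'}{1+\kappa y}-\kappa,\tag{13}$$

with equality when $y'=(1+\kappa y)^2$. Integrate and take the supremum over $\kappa$.

(b) Suppose that the path has reached $a=y(t_{i-1})\ge v_{i-1}$, and let $\Delta=t_i-t_{i-1}$. If $v_i\le a+\Delta$, continue with slope $1$. Otherwise choose $\kappa>0$ with $v_i-a=\Delta(1+\kappa a)(1+\kappa v_i)$, and solve $y'=(1+\kappa y)^2$. The solution reaches $v_i$ at time $t_i$. Its action has the increasing derivative $\kappa^2y$. By equality in (13), the action increases by at most $J(a,v_i;\Delta)\le J(v_{i-1},v_i;\Delta)$.

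(c) Let $t_0$ be the first time at which $cI_y=\eta$, or $t_0=1$ if there is none. Put $\alpha=t_0/y(t_0)$. By (a), $\eta\ge\alpha-1-\log\alpha\ge(1-\alpha)^2/2$. Let $\tilde y'=1$ before $t_0$ and $\tilde y'=\max(1,\alpha y')$ afterwards. From time $t_0$ on, we have $\tilde y\ge\alpha y$ and $(\sqrt{\tilde y'}-1)^2\le\alpha(\sqrt{y'}-1)^2$. Thus $cI_{\tilde y}\le(cI_y-\eta)_+\le\varphi$.

(d) By (a), every $c$ allowed in (10) satisfies $c\log c-c+1=cJ(0,c;1)\le\varphi(1)$. Conversely, take $c=\gamma(\varphi(1))$, $\kappa=1-1/c$ and $y(t)=t/(1-\kappa t)$. Then $y(1)=c$ and

$$I_y(t)=\sum_{j\ge2}\frac{(\kappa t)^j}j\le t^2I_y(1)=\frac{t^2\varphi(1)}c .\qquad∎$$

By (1) and part (d), every model satisfies $1\le\Gamma(\mathcal M)\le\gamma(1+1/L)<3$. Note that $\gamma(1)=e$.

## 3 Phase Transitions of Model-Based Sparse Signals

### 3.1 The phase transition of an arbitrary model

**Theorem 1.** There are absolute constants $C_0,L_0$ such that the following holds whenever $L=\log(N/k)\ge L_0$. Let $\mathcal M$ be any nonempty family of $k$-element subsets of $[N]$, let $A$ be an $n\times N$ standard Gaussian matrix, and put

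$$n_*=2\,\Gamma(\mathcal M)\,k\log(N/k).$$

1. If $n\ge(1+C_0L^{-1/4})\,n_*$, then with probability at least $1-e^{-k\sqrt L}$, $\ell_1$ minimization recovers every signal of the model.
2. If $n\le(1-C_0L^{-1/4})\,n_*$, then with probability at least $1-e^{-k\sqrt L}$, some face $(S,\sigma)$ with $S\in\mathcal M$ is lost. This remains true if each $S$ is allowed only one sign pattern, prescribed in advance.

In the coordinates $\delta=n/N$ and $\rho=k/n$, the transition is therefore at

$$\rho=\frac{1+o(1)}{2\,\Gamma(\mathcal M)\log(1/\delta)},\qquad\delta\to0.\tag{14}$$

Adding rows to $A$ shrinks its kernel. It is therefore enough to prove each part for the extreme permitted integer $n$. We choose $C_0$ large, and then $L_0$ large in terms of $C_0$. The implied constants below do not depend on $C_0$.

#### 3.1.1 Recovery above the threshold

For $k+2\le n<N$, put

$$d=n-k-1,\qquad c=\frac{d}{k(2L+1)},\qquad\Lambda=1+e^{k+1}\sqrt n .$$

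For a signed set $T$, let $Y^\circ(T)=c\min(2LU(T),1)$. Let $Y(T)=c$ if $|T|=k$ and the corresponding face is lost, and let $Y(T)=Y^\circ(T)$ otherwise.

**Lemma 5.** Fix $T\subsetneq T'$ with $|T'|\le k$, and fix signs on $T'$. Let $b=|T'\setminus T|$. For all $x\ge0$,

$$\mathbb P\Big(\tfrac d2\,J\big(Y(T),Y(T');b/k\big)>x\ \Big|\ A_T\Big)\le\Lambda e^{-x}.$$

*Proof.* Condition on $A_T$, and write $U=U(T)$ and $B=T'\setminus T$. If $2LU\ge1$, then $Y(T)=Y(T')=c$ and $J=0$. So assume $U<1/(2L)$.

Let $u$ be the shortest certificate on $T$, and let $P$ project onto the orthogonal complement of the range of $A_T$. The vector $\xi=\sigma_B-A_B^{\mathsf T}u$ is Gaussian with mean $\sigma_B$ and covariance $U\cdot\mathrm{Id}$. It is independent of $PA_B$. The shortest certificate on $T'$ differs from $u$ by a vector in the range of $P$. By the standard law of an inverse Wishart quadratic form,

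$$U(T')-U=\xi^{\mathsf T}(A_B^{\mathsf T}PA_B)^{-1}\xi\ \overset{\mathrm{law}}=\ |\xi|^2/\chi^2_m,\qquad m=n-|T'|+1,$$

where $\chi_m^2$ is independent of $\xi$.

Shifting the chi-square density gives $\mathbb E(1+s/\chi_m^2)^{(m-2)/2}\le e^{s/2}$ for $s\ge0$. Since $d\le m-2$, every $\beta\ge0$ satisfies

$$\mathbb E\Big(\frac{1+\beta U(T')}{1+\beta U}\Big)^{d/2}\le\mathbb E\exp\frac{\beta|\xi|^2}{2(1+\beta U)}=(1+\beta U)^{b/2}e^{\beta b/2}\le e^{\beta b(1+U)/2}.$$

Take $\beta=2Lc\kappa$, so that $\beta(1+U)\le d\kappa/k$. We obtain

$$\mathbb E\Big(\frac{1+\kappa Y^\circ(T')}{1+\kappa Y(T)}\Big)^{d/2}\le e^{d\kappa b/(2k)}.\tag{15}$$

If $|T'|=k$, Lemma 2 bounds the probability that the face is lost, given $A_{T'}$, by $(\Lambda-1)(Y^\circ(T')/c)^{d/2}$. On that event, replacing $Y^\circ(T')$ by $c$ multiplies the integrand in (15) by at most $(c/Y^\circ(T'))^{d/2}$. Hence (15) holds for $Y(T')$ with an extra factor $\Lambda$.

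Markov's inequality now gives the stated bound for each fixed $\kappa$ in (11). The corresponding events have the form $\{Y(T')>\text{constant}\}$, so they are nested. Their union obeys the same bound. ∎

*Proof of Theorem 1, part 1.* Take $n=\lceil(1+C_0L^{-1/4})n_*\rceil\le13kL$. Suppose that failure has probability greater than $e^{-R}$. On the failure event, let $(S^*,\sigma^*)$ be the first lost face of the model in a fixed ordering. Let $\mu$ be the law of $S^*$ conditional on failure, and apply Section 2.2 to this deterministic measure.

For a fixed signed chain $\emptyset=T_0\subsetneq\dots\subsetneq T_q$ with $q\le p$ and $|T_q|\le k$, put

$$H=\sum_{i=1}^qJ\big(Y(T_{i-1}),Y(T_i);|T_i\setminus T_{i-1}|/k\big).$$

We have $ckL=\theta d/2$ with $\theta=2L/(2L+1)$. By Lemma 5, each summand has conditional exponential moment at most $\Lambda/(1-\theta)$ at the exponent $ckL$. The first $i-1$ summands depend only on $A_{T_{i-1}}$. Therefore

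$$\mathbb Ee^{ckLH}\le\big((2L+1)\Lambda\big)^q=e^{O(R)},$$

because $q\le\min(p,k)$ and $\log((2L+1)\Lambda)=O(k+\log L)$.

Let $\Omega$ be the event that every such chain with $\pi(T_q)>0$ satisfies

$$ckL\,H\le\ell(T_q)+C_1R.\tag{16}$$

At most $(2p)^k$ signed chains end at a given set. For a large absolute constant $C_1$,

$$\mathbb P(\Omega^c)\le(2p)^ke^{O(R)-C_1R}\sum_T\pi(T)\le e^{-R}/4 .$$

Conditional on failure, the event $\Omega\cap\{S^*\in\mathcal G\}$ thus has probability at least $1/4$. For some function $\psi$, the part of this event on which $\psi_{S^*}=\psi$ has conditional probability at least $p^{-k}/4$. This $\psi$ satisfies (9).

Fix an outcome in that part. Take the chain of $S^*$ from Lemma 3, delete repetitions, and give it the signs $\sigma^*$. Put $t_i=|T_i|/k$ and $v_i=Y(T_i)$. The last value is $c$, because the face is lost. Applying (16) and (5) to each initial segment gives

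$$c\sum_{i\le j}J(v_{i-1},v_i;t_i-t_{i-1})\le\psi(t_j)+O(L^{-1/2}).$$

Let $y$ be the path from Lemma 4(b). Then $y(1)\ge c$. Between consecutive points $t_i$, the action $I_y$ is convex and $\psi$ is linear. So, on all of $[0,1]$,

$$cI_y\le\psi+O(L^{-1/2})\le\varphi_{\mu'}+O(L^{-1/2}).$$

Lemma 4(c) gives $c\le(1+O(L^{-1/4}))\Gamma(\mathcal M)$. Hence

$$n=ck(2L+1)+k+1\le(1+O(L^{-1/4}))\,n_*,$$

which is a contradiction when $C_0$ is large. ∎

#### 3.1.2 Failure below the threshold

The preceding argument uses only one chain inside each support. To prove failure we must control all subsets of the support. The next lemma shows that these additional constraints cost nothing.

For a positive definite $k\times k$ matrix $\Sigma$ with principal submatrices $\Sigma_T$, put

$$Q(\Sigma)=\mathbf 1^{\mathsf T}\Sigma^{-1}\mathbf 1,\qquad D(T)=\operatorname{tr}\Sigma_T-|T|-\log\det\Sigma_T,\qquad D(\emptyset)=0.$$

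The quantity $D(T)$ is twice the relative entropy of $\mathcal N(0,\Sigma_T)$ with respect to the standard Gaussian law. It is strictly convex in $\Sigma_T$. The Hadamard–Fischer inequality gives

$$D(T\cup T')+D(T\cap T')\ge D(T)+D(T').\tag{17}$$

**Lemma 6.** Let $0<\omega_1\le\dots\le\omega_k$ and $W_j=\omega_1+\dots+\omega_j$. Suppose that a path satisfies $I_y(j/k)\le W_j$ for all $j$. Then some positive definite $\Sigma$ satisfies

$$Q(\Sigma)\ge k\,y(1),\qquad D(T)\le\sum_{j\in T}\omega_j\quad\text{for all }T\subset[k].$$

*Proof. Step 1: initial segments.* Build a centred Gaussian vector successively by $Z_j=\beta^{\mathsf T}Z_{[j-1]}+\sqrt s\,g_j$, with independent standard Gaussians $g_j$. At step $j$, the quantities $Q$ and $D$ increase respectively by

$$\frac{(1-\beta^{\mathsf T}\mathbf 1)^2}s\qquad\text{and}\qquad\beta^{\mathsf T}\Sigma_{[j-1]}\beta+s-1-\log s.\tag{18}$$

Suppose that the current value of $Q$ is $a=ky((j-1)/k)$, and let $b=ky(j/k)\ge a+1$. Choose $\kappa\ge0$ with $b-a=(1+\kappa a)(1+\kappa b)$, and take

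$$\beta=-\kappa\Sigma_{[j-1]}^{-1}\mathbf 1,\qquad s=\frac{1+\kappa a}{1+\kappa b}.$$

Then $Q$ becomes $b$. Since $s-1=-\kappa(1+\kappa a)$, the increase of $D$ is $-\log s-\kappa\le J(a,b;1)$. By Lemma 4(a) and the scale invariance of $J$, the final matrix has $Q=ky(1)$ and satisfies

$$D([j])\le W_j\qquad(1\le j\le k).\tag{19}$$

*Step 2: symmetry of an optimizer.* The positive definite matrices satisfying (19) form a compact set. Let $\Sigma$ maximize $Q$ on it. Let $0=j_0<\dots<j_q=k$ list $0$, $k$, and all indices at which (19) is an equality. Call the sets $[j_i]\setminus[j_{i-1}]$ layers. We claim that $\Sigma$ is invariant under permutations within layers.

Put $x=\Sigma^{-1}\mathbf 1$. Let $X$ be skew-symmetric and block diagonal with respect to the layers. Conjugation by $e^{tX}$ preserves each $D([j_i])$, and the other constraints remain strict for small $|t|$. Differentiating $Q$ at $t=0$ gives $\mathbf 1^{\mathsf T}Xx=0$. Hence $x$ is constant on each layer.

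Let $\Sigma'$ be obtained from $\Sigma$ by a permutation within layers. Then $\Sigma'x=\mathbf 1$. Thus $\Sigma_t=(1-t)\Sigma+t\Sigma'$ has the same value of $Q$. For small $t>0$ it satisfies (19), by convexity at the indices $j_i$ and by continuity at the others.

If $\Sigma'\ne\Sigma$, strict convexity makes the constraint at $j=k$ strict for $\Sigma_t$. By (18), a small change of $\beta$ and $s$ in the last step then increases $Q$ without affecting the earlier constraints. This contradicts optimality and proves the claim.

*Step 3: all subsets.* Let $T\subset[k]$, and let $B_i$ be its intersection with the $i$th layer. By (17), the symmetry, and equality at $j_{i-1}$,

$$\begin{aligned}D(T\cap[j_i])-D(T\cap[j_{i-1}])&\le D([j_{i-1}]\cup B_i)-D([j_{i-1}])\\&\le W_{j_{i-1}+|B_i|}-W_{j_{i-1}}\le\sum_{j\in B_i}\omega_j .\end{aligned}$$

Summing over $i$ completes the proof. ∎

*Proof of Theorem 1, part 2.* Fix the prescribed signs $\sigma^S$. Choose a measure $\mu$, a number $c\ge\max(1,\Gamma(\mathcal M)-1/L)$, and a path with $y(1)\ge c$ and $cI_y\le\varphi_\mu$. Take $n=\lfloor(1-C_0L^{-1/4})n_*\rfloor$. Then $kL\le n\le2ckL\le6kL$. Let $\mathcal G$ be given by Lemma 3.

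*Step 1: a covariance for each support.* Let $S\in\mathcal G$. By (8) and Lemma 4(c), some path $y_S$ has $cI_{y_S}\le\psi_S$ and $y_S(1)\ge c(1-3/\sqrt L)$. Apply Lemma 6 to the weights $w_S(j)/(ckL)$ in increasing order, and conjugate the result by the signs $\sigma^S$. We obtain a covariance $\Sigma^S$, indexed by $S$, with

$$Q_S:=(\sigma^S)^{\mathsf T}(\Sigma^S)^{-1}\sigma^S\ge ck(1-3/\sqrt L),\qquad\tfrac n2D(T)\le w_S(T)\le\ell(T)+7R\tag{20}$$

for all $T\subset S$.

Also $D(T)\le w_S(S)/(ckL)\le2$. The eigenvalues $s_i$ of each $\Sigma^S_T$ therefore lie in $[e^{-3},5]$ and satisfy $\sum_i(s_i-1)^2\le20$.

Let $x^S=(\Sigma^S)^{-1}\sigma^S/Q_S$, extended by zero outside $S$. Then

$$\langle\sigma^S,x^S\rangle=1,\qquad(x^S)^{\mathsf T}\Sigma^Sx^S=1/Q_S,\qquad|x^S|^2=O(1/k).$$

Define

$$F(A)=\min_{S\in\mathcal G}|Ax^S|,\qquad r_1^2=\frac n{ck(1-3/\sqrt L)} .$$

*Step 2: a truncated second moment.* Under the planted law $\mathbb P_S$, let the rows of $A_S$ be independent with law $\mathcal N(0,\Sigma^S)$, and leave the other columns independent and standard. For $T\subset S$, let $f_{S,T}$ be the likelihood ratio of $A_T$ under $\mathbb P_S$ with respect to $\mathbb P$. Under $\mathbb P_S$,

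$$\log f_{S,T}\ \overset{\mathrm{law}}=\ \tfrac n2D(T)+\tfrac12\sum_i(s_i-1)(\chi^2_{n,i}-n),$$

with independent chi-square variables. By Bernstein's inequality, the last sum is at most $O(\sqrt{nk}+k)=O(R)$ with probability at least $1-e^{-3k}$.

For a suitable absolute constant $C_2$, let $E_S$ be the event that

$$|Ax^S|\le r_1\qquad\text{and}\qquad f_{S,T}\le e^{\ell(T)+C_2R}\quad\text{for all }T\subset S .$$

Under $\mathbb P_S$, the variable $|Ax^S|^2$ has the law of $\chi_n^2/Q_S$, and $\mathbb P(\chi_n^2\le n)\ge1/2$. Together with (20), this gives $\mathbb P_S(E_S)\ge1/2-2^ke^{-3k}\ge2/5$. Thus

$$Z=\sum_{S\in\mathcal G}\mu(S)f_{S,S}\mathbf 1_{E_S}$$

has $\mathbb EZ\ge1/5$.

For $S,S'\in\mathcal G$, put $T=S\cap S'$. Keep only the truncation on $f_{S,T}$, and integrate out the columns outside $T$. This gives

$$\mathbb E\big[f_{S,S}f_{S',S'}\mathbf 1_{E_S}\mathbf 1_{E_{S'}}\big]\le\mathbb E\big[f_{S,T}f_{S',T}\mathbf 1\{f_{S,T}\le e^{\ell(T)+C_2R}\}\big]\le e^{\ell(T)+C_2R}.$$

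For each $S\in\mathcal G$,

$$\sum_{S'}\mu(S')e^{\ell(S\cap S')}\le\sum_{T\subset S}\pi(T)e^{\ell(T)}=2^k.$$

Hence $\mathbb EZ^2\le2^ke^{C_2R}$, and the Cauchy–Schwarz inequality yields

$$\mathbb P(F\le r_1)\ge\mathbb P(Z>0)\ge e^{-O(R)}.\tag{21}$$

*Step 3: concentration.* The function $F$ is $O(k^{-1/2})$-Lipschitz in the Frobenius norm. Gaussian concentration and (21) imply $\mathbb EF\le r_1+O(\sqrt{R/k})$. A second application gives $F\le r_1+O(L^{1/4})$ with probability at least $1-e^{-R}/2$. By the choice of $n$,

$$r_1\le\sqrt{2L}-C_0L^{1/4}/\sqrt2+O(1),\qquad\text{whereas}\qquad r_0\ge\sqrt{2L}-1 .$$

Take $C_0$ large. With probability at least $1-e^{-R}$, we then have both $F<r_0$ and the conclusion of Lemma 1. On this event, some $S\in\mathcal G$ has $Ax^S=Az$ with $\|z\|_1<1$. The kernel vector $h=x^S-z$ satisfies

$$\langle\sigma^S,h_S\rangle-\|h_{S^c}\|_1\ge1-\|z\|_1>0 .$$

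So the face $(S,\sigma^S)$ is lost. ∎

### 3.2 The phase transition of block-structured signals

We now consider the $(K,C)$ model of Cevher et al. [20], with $K=k$, which is the block model used in [1]. Its supports consist of $k$ positions that form $C$ separated clusters of consecutive indices. The lengths and locations of the clusters are arbitrary.

**Corollary 1.** For the block model with $1\le C\le k$ and $\zeta=C/k$,

$$\Gamma(\mathcal M)=\gamma(\zeta)+O(L^{-1/2}).$$

*Proof.* A support is determined by the starting points and lengths of its clusters. By (1), $|\mathcal M|\le\binom NC2^k\le e^{\zeta kL+2k}$. Lemma 4(c),(d) give the upper bound.

For the lower bound, let $m=\lfloor k/C\rfloor$. Fix $C$ lengths in $\{m,m+1\}$ whose sum is $k$. Take $C$ disjoint windows of length $\lfloor N/C\rfloor$. Each contains at least $\lfloor N/(3k)\rfloor\ge e^L/4$ disjoint slots of length $m+2$. Independently for each $i$, place the $i$th cluster at the left end of a uniformly chosen slot in the $i$th window. Let $\mu$ be the resulting law.

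Suppose that $\pi(T)>0$ and that $T$ meets $j=xC$ windows. Then $\pi(T)\le4^ke^{-jL}$. The cluster lengths differ by a factor of at most two, so

$$\frac{|T|}k\le\frac{2x}{1+x}\le\sqrt x .$$

Hence $\varphi_\mu(t)\ge\zeta t^2-(\log4)/L$. Lemma 4(c),(d) now give the lower bound. ∎

The limiting constant is $1$ at $\zeta=0$ and increases to the Donoho–Tanner value $e$ at $\zeta=1$.

| $\zeta=C/k$ | $0$ | $0.1$ | $0.25$ | $0.5$ | $1$ |
|---|---|---|---|---|---|
| $\gamma(\zeta)$ | $1$ | $1.48$ | $1.79$ | $2.16$ | $2.72$ |

### 3.3 The phase transition of tree-structured signals

In the tree model [6], the coordinates are the nodes of a binary wavelet tree. The supports are the connected subtrees with $k$ nodes that contain the root.

**Corollary 2.** For the tree model, $\Gamma(\mathcal M)=1+O(L^{-1/2})$.

*Proof.* The number of supports is at most the $k$th Catalan number, and hence at most $4^k$. Thus $\varphi_\mu\le(\log4)/L$ for every $\mu$. Apply Lemma 4(c) with $\varphi=0$ and $\Gamma(0)=1$. ∎

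To leading order, all tree-sparse signals can therefore be recovered from as few measurements as $\ell_1$ minimization needs for one of them.

### 3.4 The phase transition of signals that are sparse in levels

Let $X_1,\dots,X_q$ be disjoint subsets of $[N]$ with sizes $N_i$. Consider the supports with exactly $k_i$ elements in $X_i$, where $1\le k_i\le N_i$ and $\sum_ik_i=k$. Order the levels so that $s_i=L^{-1}\log(N_i/k_i)$ is nondecreasing. Let $\varphi$ start at $0$ and have the slopes $s_i$ on successive intervals of lengths $k_i/k$.

**Corollary 3.** For this model, $\Gamma(\mathcal M)=\Gamma(\varphi)+O(L^{-1/2})$.

*Proof.* The uniform measure has $\pi(T)\le\prod_i(k_i/N_i)^{|T\cap X_i|}$, so its profile is at least $\varphi$.

For any measure $\mu$, the set $S\cap(X_1\cup\dots\cup X_j)$ takes at most $\prod_{i\le j}(eN_i/k_i)^{k_i}$ values. Applying (4) to a most likely value gives $\varphi_\mu\le\varphi+1/L$ at the endpoint of each interval. Convexity extends this inequality to $[0,1]$. Lemma 4(c) completes the proof. ∎

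We can now say how much the subspace count reveals about the threshold. For $0<\zeta<1$, let $\gamma_-(\zeta)$ be the root $c>1$ of

$$c\,J(1-\zeta,c;\zeta)=\zeta.$$

The root exists and is unique, because the left side is continuous, vanishes at $c=1$, and increases to infinity.

**Corollary 4.** Let $0<\zeta<1$. Then $\gamma_-(\zeta)<\gamma(\zeta)$, and every model with $\log|\mathcal M|=\zeta kL$ satisfies

$$\gamma_-(\zeta)-O(L^{-1/2})\le\Gamma(\mathcal M)\le\gamma(\zeta).$$

If $\zeta k$ is an integer, each of the values $\gamma_-(\zeta)$ and $\gamma(\zeta)$ is attained, up to $O(L^{-1/2})$, by a model with $\log|\mathcal M|=\zeta kL+O(k)$.

*Proof.* Put $\varphi_-(t)=(t-1+\zeta)_+$. A path with $cI_y\le\varphi_-$ must have $y(1-\zeta)=1-\zeta$. Lemma 4(a),(b) then give $\Gamma(\varphi_-)=\gamma_-(\zeta)$.

The uniform measure on $\mathcal M$ has $\pi(T)\le\binom N{k-|T|}/|\mathcal M|$, so its profile is at least $\varphi_--1/L$. Lemma 4(c),(d) give the two bounds.

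The block model attains the upper value. For the lower value, take all supports that contain a fixed set of size $(1-\zeta)k$. This is a two-level model whose function $\varphi$ lies between $\varphi_-$ and $\varphi_-+1/L$, so Corollary 3 applies. Both models have $\log|\mathcal M|=\zeta kL+O(k)$.

Finally, take $c=\gamma(\zeta)$ and $\kappa=1-1/c$ in (11). Then

$$J(1-\zeta,c;\zeta)\ge\frac\zeta c+\kappa(1-\zeta)-\log\big(1+\kappa(1-\zeta)\big)>\frac\zeta c .$$

Hence $\gamma_-(\zeta)<\gamma(\zeta)$. ∎

For example, $\gamma_-(0.1)\approx1.27$, while $\gamma(0.1)\approx1.48$.

## 4 Discussion

The strong threshold in [1,2] is defined through the expected number of lost faces. Theorem 1 concerns the probability that any face is lost. To compare the two, let $L\to\infty$ and $n\sim2ckL$, with $1<c<3$ fixed. Each face is then lost with probability

$$\exp\big(-(c\log c-c+1+o(1))\,kL\big).\tag{22}$$

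The upper bound is Lemma 5 with $T=\emptyset$. For the lower bound, $k/U(S)$ has law $\chi^2_{n-k+1}$. On the event of Lemma 1, the face is lost whenever this variable is less than $kr_0^2$. The standard chi-square lower tail estimate gives (22).

If $\log|\mathcal M|/(kL)\to\zeta$, the expected number of lost faces therefore changes from large to small at $2\gamma(\zeta)kL$, whatever the model. For blocks and trees this is also the true transition. For the two-level model in Corollary 4 it is not. When $\gamma_-(\zeta)<c<\gamma(\zeta)$, the expected number of lost faces in that model is exponentially large, and yet with high probability none is lost.

The block and tree curves in [1] have the form $\rho=e^{a\rho}|2e\log(\delta\sqrt\pi)|^{-1}$, with $a$ constant. They all have the unstructured leading constant $2e$ as $\delta\to0$. Under either definition of the threshold, the correct constants are $2\gamma(\zeta)$ for blocks and $2$ for trees. The difference arises because the logarithm of the ratio of the structured and unstructured subspace counts is $-(1-\zeta)kL+O(k)$, with $\zeta=0$ for trees. The expansions in [1] retain only a term of order $k$.

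## 5 Conclusion

For Gaussian measurements and $N/k\to\infty$, every family of $k$-element supports has a sharp strong phase transition under $\ell_1$ minimization. Its location is determined by the overlap profiles of the family through (10). The formula gives explicit thresholds for blocks and trees, and a one-dimensional variational problem for sparsity in levels.

The theorem determines the leading order at high undersampling. It does not give the exact curve at a fixed $\delta$, and we do not claim that the relative width $O(L^{-1/4})$ is optimal. It also concerns ordinary $\ell_1$ minimization. Decoders that use the model can need fewer measurements [6,10].
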